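# Learning Prices and Purchase Deadlines under Informative Censoring: The Value of One Interim Check

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who attaches a deadline to an offer sees the decisions of fast customers only. Bekci (2026) showed that prices and deadlines can nevertheless be learned with regret $\tilde O(T^{2/3})$ if speed is independent of willingness to pay, given the context and offer. We ask what happens without this independence, and what the seller must then record. We assume linear valuations, Lipschitz demand, and a known regular family of response-time distributions with an unknown linear index. The valuation and timing shocks may have any joint law. In fixed dimension, and in the worst case over context sequences and timing features, the minimax regret rises to $\tilde\Theta(T^{3/4})$. One check of each offer's status, made a log-uniformly distributed time before the deadline, restores $\tilde\Theta(T^{2/3})$. One check at a uniform time leaves the exponent at $3/4$, and $m$ evenly spaced checks with a random phase give $\tilde\Theta(T^{2/3}+T^{3/4}m^{-1/4})$. These rates are cases of one formula, which we prove for a family of randomized checking schedules.

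## 1. Introduction

Customers who answer quickly need not resemble those who answer slowly. An eager buyer may accept a quote at once while a doubtful one lets it lapse. When this happens, the offers that resolve before their deadlines form a biased sample of demand, and the bias changes with the context, the price and the deadline.

Bekci (2026) introduced a model of learning prices and deadlines together and proved that its optimal regret is $\tilde\Theta(T^{2/3})$. That model excludes this bias through a *separation* assumption: given the context and offer, the valuation is independent of the response time. Conversion then factors into a demand curve and a response probability, and the seller needs to record only how each offer stands at its deadline.

We remove separation and ask how much of an offer's history the seller should record. An *interim check* notes whether the offer is open, bought or declined at some time before expiry. It is invisible to the customer. Under separation, checks are not needed to reach the optimal rate. Without it, their placement determines the regret exponent.

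**Main Contributions.** Our results hold under Assumption 1, in fixed dimension and with bounded deadlines. Minimax statements are worst-case over context sequences and known timing features.

1. **The cost of dependence.** Without checks, the minimax regret is $\tilde\Theta(T^{3/4})$. The hard instances have exponential response times and meet every assumption of Bekci (2026) except separation.
2. **One check removes this cost.** With one suitably randomized check per offer, an efficient algorithm attains $\tilde O(T^{2/3})$ under any joint law of the shocks. The check time does not depend on the context, the price or past data.
3. **A formula for the value of a schedule.** Suppose checks follow a random-phase clock with rate $\lambda(\rho)$ when a fraction $\rho$ of the window remains, where $\lambda$ is nonincreasing and $\rho\lambda(\rho)$ is nondecreasing. The minimax regret is $\tilde\Theta(T\varepsilon_\lambda)$, where $\varepsilon_\lambda$ solves
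$$T\varepsilon^3\min\{1,\ \varepsilon+\varepsilon\lambda(\varepsilon)\}=1.\tag{1}$$

**Table 1.** Minimax regret up to logarithmic factors. The status at the deadline is always recorded.

| Shocks | Interim checks per offer | Regret |
|---|---|---|
| Independent (Bekci 2026) | none | $T^{2/3}$ |
| Dependent | none | $T^{3/4}$ |
| Dependent | one, at a uniform time | $T^{3/4}$ |
| Dependent | $m$, evenly spaced, random phase | $T^{2/3}+T^{3/4}m^{-1/4}$ |
| Dependent | one, lead density $a\rho^{a-1}$, fixed $a\in(0,1]$ | $T^{(2+a)/(3+a)}$ |
| Dependent | one, log-uniform lead | $T^{2/3}$ |

Section 2 discusses earlier work and Section 3 states the model. Sections 4 and 5 give the algorithm and the regret bounds. Section 6 draws implications for practice and Section 7 concludes. Complete proofs are in the Appendix.

## 2. Literature Review

*Contextual pricing.* The rate $T^{2/3}$ for posted prices is due to Kleinberg and Leighton (2003). For linear valuations with unknown noise, Xu and Wang (2022) obtain $\tilde O(T^{3/4})$ by running Exp4 over discretized models. Tullii et al. (2024) reach $\tilde O(T^{2/3})$ by exploring uncertain contexts and pooling data across price offsets. Bekci (2026) extends that design to deadlines. We take the model, the offsets and the three-mode structure from the last two papers, and the Exp4 approach from Xu and Wang.

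*Sample selection.* Our model is a selection model in the tradition of Heckman (1979), with an unrestricted copula; compare Arellano and Bonhomme (2017). Our valuation probes use the principle that selection bias cancels between observations with equal selection probability (Ahn and Powell 1993). Mahrooghi et al. (2024) study multi-armed bandits whose outcomes are missing not at random, using auxiliary information.

*Learning from censored feedback.* Han et al. (2020) estimate a distribution function as a sum of interval masses in first-price auctions. They also prove a lower bound using an adversarially ordered context sequence. Zhang et al. (2026) obtain $\tilde O(T^{2/3})$ for pricing with adversarial inventory by sharing data across censoring levels. In both settings, an uncensored value is seen exactly. We need only one interim status per offer, and we must also learn two indices. Our estimator borrows the telescoping idea of multilevel Monte Carlo (Giles 2008, Rhee and Glynn 2015). In offline interval censoring, Birgé (1999) gains a logarithmic factor from closely spaced inspections. Here the gain is polynomial.

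*Bivariate distribution functions.* Without separation, conversion is a bivariate distribution function. Castiglioni et al. (2026a) estimate such functions from one-bit queries by dyadic decomposition. Castiglioni et al. (2026b) obtain regret $\tilde O(T^{7/10})$ for a fixed objective when any point may be queried. Our Theorem 3 shows that $T^{3/4}$ cannot be improved when the context confines each query to a curve.

## 3. Model Formulation

*Valuations and response times.* In period $t\le T$, the seller sees a context $x_t\in\mathcal X\subset\mathbb R^d$. She posts a price $p_t\in[0,1]$ and a deadline $\mu_t$ from a finite set $\mathcal M$ of positive integers with maximum $\bar\mu$. The customer's valuation and timing index are
$$u_t=x_t^\top\theta+\xi_t,\qquad z_t=h(x_t,p_t,\mu_t)^\top\psi .$$
The feature map $h$ is known, while $\theta\in\mathbb R^d$ and $\psi\in\mathbb R^{d'}$ are unknown.

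The response time $\tau_t$ has distribution function $G(\cdot,z_t)$ for a known family $G$. It is generated by a *speed rank* $\zeta_t\sim\mathrm{Unif}[0,1]$:
$$\tau_t\le s\iff \zeta_t\le G(s,z_t).$$
The pairs $(\xi_t,\zeta_t)$ are i.i.d., and each is independent of the past and of the current context and offer. **Their joint law is unknown and need not be a product.** Contexts may otherwise be chosen adaptively.

*Profit and regret.* Let $w_t=\mathbb I\{\tau_t\le\mu_t\}$ and $B_t=w_t\mathbb I\{u_t\ge p_t\}$. Put $F(\delta,v)=\mathbb P(\xi\ge\delta,\ \zeta\le v)$. An offer with index $z$ has expected profit
$$r(x;p,\mu)=pF\big(p-x^\top\theta,\ G(\mu,z)\big)-\bar h\,c_\mu(z).$$
Here $\bar h\ge 0$ is a known holding-cost rate, and $c_\mu(z)=\mathbb E\min\{\lceil\tau\rceil,\mu\}=\sum_{i=0}^{\mu-1}(1-G(i,z))$. Regret is
$$\mathrm{Regret}_T=\sum_{t\le T}\Big[\max_{p,\mu}r(x_t;p,\mu)-r(x_t;p_t,\mu_t)\Big].$$

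**Assumption 1.** There are known constants $A\ge1$ and $L\ge2$ such that:

1. *(Boundedness)* The norms of $x,\theta,\psi$ and $h$ are at most $A$, and $x^\top\theta+\xi\in[0,1]$ almost surely for every $x\in\mathcal X$.
2. *(Smoothness)* The distribution function of $\xi$ and the maps $p\mapsto h(x,p,\mu)$ are $L$-Lipschitz.
3. *(Timing)* On $[0,\bar\mu]\times[-A^2,A^2]$, $G$ is continuously differentiable, with $G(0,z)=0$, $G<1$, $1/L\le\partial_sG\le L$ and $|\partial_zG|\le L$. Also $\partial_zG(\mu,z)\ge1/L$ for $\mu\in\mathcal M$.

It follows that $|F(\delta,v)-F(\delta',v')|\le L|\delta-\delta'|+|v-v'|$, and that $r$ is Lipschitz in $p$.

**Remark 1.** Bekci (2026) specifies the timing model only at deadlines. Interpreting a check requires $G$ at earlier times too. The leading example of that paper, $G(s,z)=1-\exp(-se^z)$, satisfies part 3 for a suitable $L$.

*Checks.* A *schedule* is a random finite set $S\subset(0,1)$ of *leads*, drawn independently for each offer. The seller records the offer's status (open, bought or declined) at elapsed time $\mu_t$, and at $\mu_t(1-\rho)$ for each $\rho\in S$. She receives this record, including the check times, before period $t+\mu_t+1$.

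A *regular clock* is specified by an integrable rate $\lambda:(0,1]\to[0,\infty)$ such that $\lambda(\rho)$ is nonincreasing and $\rho\lambda(\rho)$ is nondecreasing. Its schedule is
$$S=\Big\{\rho\in(0,1):\ \int_0^\rho\lambda\in U+\mathbb Z\Big\},\qquad U\sim\mathrm{Unif}[0,1].$$
Thus $\mathbb E\sum_{\rho\in S}f(\rho)=\int f\lambda$ for $f\ge0$. Such a rate is continuous, and is either identically zero or everywhere positive.

The rate $\lambda\equiv0$ gives no checks, and $\lambda\equiv m$ gives $m$ evenly spaced checks. If $\int\lambda=1$, there is one check, whose lead has density $\lambda$. The *log-uniform check* is
$$\lambda(\rho)=\frac1{(\rho+1/T)\log(1+T)}.$$

Throughout, $\ell=\log(eT)$. Constants $c,C>0$ depend only on $A,L,d,d',\bar\mu,\bar h$, and never on the schedule.

## 4. Proposed Algorithm

We now describe Multiscale Interim-Check UCB (MIC-UCB). It takes a regular clock $\lambda\not\equiv0$ and an accuracy $\varepsilon=2^{-J}\in[1/T,1/L]$. It posts only *grid offers*, those in $\{\varepsilon,2\varepsilon,\dots,1\}\times\mathcal M$.

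*Pending offers.* We run $\bar\mu+1$ separate copies in rotation, as in Weinberger and Ordentlich (2002). Each copy receives its feedback before its next turn. This costs a constant factor, so we describe and analyze one copy with immediate feedback.

*Selecting a check.* Given an estimate $\hat\psi$ with $\|\hat\psi\|\le A$, an offer has estimated index $\hat z=h^\top\hat\psi$ and estimated response probability $\hat v=G(\mu,\hat z)\in[1/L,1)$. A check with lead $\rho$ has *estimated rank* $\nu(\rho)=G(\mu(1-\rho),\hat z)$.

Call an interval $W\subset[0,\hat v]$ *admissible* if $|W|\ge\varepsilon$ and $\hat v-\inf W\le L|W|$. Define
$$\frac1q=L^3\bar\mu\Big(1+\frac1{\varepsilon\lambda(\varepsilon)}\Big),\qquad \omega_W(\rho)=\frac{\mathbb I\{\nu(\rho)\in W\}\,|\nu'(\rho)|}{|W|\,\lambda(\rho)}.$$
To *sample $W$* is to select at most one check, choosing $\rho\in S$ with probability $q\,\omega_W(\rho)$.

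**Lemma 1.** *For admissible $W$, these probabilities sum to at most one. A check is selected with probability exactly $q$, independently of the customer's shocks. Given selection, its estimated rank is uniform on $W$.*

*Learning the indices.* Both indices are fitted in the same way. Given features $\phi_i$, increasing links $g_i$ and responses $Y_i$, minimize the convex function
$$b\mapsto\sum_i\Big[\int_0^{\phi_i^\top b}g_i(y)\,dy-Y_i\,\phi_i^\top b\Big]\tag{2}$$
over a centered ball. The design matrix is $V=I+\sum_i\phi_i\phi_i^\top$.

For timing, we use features $h$, links $G(\mu,\cdot)$, responses $w_t$ and radius $A$. This yields $\hat\psi$ and $V_\psi$.

For valuations, inverse-probability weighting no longer works. If the response probability $v$ does not depend on price, then under a uniform price $B_t/v$ has mean $x_t^\top\theta+\mathbb E[\xi\mid\zeta\le v]$. This bias varies with the context through $v$. We instead sample the fixed admissible window $[0,1/L]$, which isolates the same population of fast customers in every context. The bias then becomes a constant:
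$$\theta_0=2L\,\mathbb E[\xi(1-L\zeta)_+],\qquad \bar u(x)=x^\top\theta+\theta_0 .$$
Since $\bar u(x)$ is a weighted mean of valuations, it lies in $[0,1]$. We fit $(\theta,\theta_0)$ with features $(x,1)$, link $y/(2L)$ and radius $1+A+A^2$. Let $V_\theta$ be the design matrix, and let $\hat u$ be the fitted value of $\bar u(x_t)$, clipped to $[0,1]$.

*Learning conversion scale by scale.* For $0\le j\le J$, let $I_j(v)$ be the half-open dyadic interval of length $2^{-j}$ containing $v\in[0,1)$. For a dyadic interval $I$, let $I^\uparrow$ be its parent and $I^-=I-|I|$ its left neighbor. For each integer offset $k$, put
$$\bar F_k(I)=\frac1{|I|}\int_{I^-}F(k\varepsilon+\theta_0,v)\,dv,\qquad f_k(I)=\bar F_k(I)-\bar F_k(I^\uparrow).$$
Since $F(\cdot,v)=0$ for $v\le0$, we have $\bar F_k(I)=0$ whenever $I$ starts at $0$. Telescoping gives
$$\Big|\sum_{j=1}^Jf_k(I_j(v))-F(k\varepsilon+\theta_0,v)\Big|\le2\varepsilon.\tag{3}$$

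An offer has offset $k=\lfloor(p-\hat u)/\varepsilon\rfloor$. It belongs to the $J$ *cells* $(k,I_j(\hat v))$, $1\le j\le J$. For $I=I_j(\hat v)$ with $0\le j\le J$, set $Z(I)=B_t$ if $I$ starts at $0$. Otherwise $I^-$ is admissible, and we sample it and set
$$Z(I)=q^{-1}\,\mathbb I\{\text{a check is selected, and a purchase occurs between it and the deadline}\}.$$

The offer supplies the observation $Z(I^\uparrow)-Z(I)$ to cell $(k,I)$. Let $\hat f_k(I)$ be the average of the cell's observations, or zero if there are none. Let $N_k(I)$ be the larger of their number and one. The cell's bonus is
$$b_k(I)=C_1\ell\left(\sqrt{\frac{|I|}{qN_k(I)}}+\frac1{qN_k(I)}\right),$$
where $C_1\ge1$ is a sufficiently large constant.

**Algorithm 1 (MIC-UCB).** In each round, use the first mode that applies.

- **Mode 2 (timing).** If some grid offer has $\|h(x_t,p,\mu)\|_{V_\psi^{-1}}>\varepsilon$, post it and add the result to the timing sample.
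- **Mode 1 (valuation).** If $\|(x_t,1)\|_{V_\theta^{-1}}>\varepsilon$, post a uniform grid price with deadline $\bar\mu$, and sample $[0,1/L]$. If a check is selected, add a valuation observation whose response indicates purchase by that check.
- **Mode 0 (optimism).** Post a grid offer maximizing
$$\mathrm{UCB}(p,\mu)=p\sum_{j=1}^J\big[\hat f_k(I_j(\hat v))+b_k(I_j(\hat v))\big]-\bar h\,c_\mu(\hat z),$$
and update its $J$ cells.

Apart from processing the checks, a round scans $|\mathcal M|/\varepsilon$ offers and solves at most one convex program in fixed dimension.

Let $\eta=C_2\ell\varepsilon$ for a large constant $C_2$. Call a Mode 0 round *accurate* if $|\hat u-\bar u(x_t)|\le\eta$ and $|\hat z-z|\le\eta$ for every grid offer.

**Lemma 2.** *The expected number of rounds in Modes 1 and 2 is at most $C\ell/(q\varepsilon^2)$. With probability at least $1-2/T$, every Mode 0 round is accurate.*

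**Lemma 3.** *With probability at least $1-3/T$, every Mode 0 round is accurate and, for all cells at all times,*
$$|\hat f_k(I)-f_k(I)|\le b_k(I)+C\eta .$$

## 5. Regret Analysis

**Theorem 1.** *Under Assumption 1, for every regular clock $\lambda\not\equiv0$ and every $\varepsilon=2^{-J}\in[1/T,1/L]$, MIC-UCB satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le C\ell^2\left(T\varepsilon+\frac1{\varepsilon^2\min\{1,\varepsilon\lambda(\varepsilon)\}}\right).$$

*Proof sketch.* Level $j$ has about $2^j/\varepsilon$ cells. An observation at that level is nonzero only if the speed rank falls in an interval of length about $2^{-j}$, so its variance is about $2^{-j}/q$. The two powers of two cancel. The leading cost of every level is therefore about $\sqrt{T/(q\varepsilon)}$. □

The next bound needs no checks. Its policy is not computationally efficient.

**Theorem 2.** *Under Assumption 1, some policy whose only feedback is $(w_t,B_t)$ has $\mathbb E\,\mathrm{Regret}_T\le C\ell^2T^{3/4}$.*

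### 5.1. Rate optimality

For an arbitrary schedule, define
$$Q(\varepsilon)=\varepsilon+\mathbb E\max_{\rho\in S}\min\{\rho/\varepsilon,\ \varepsilon/\rho\},$$
where an empty maximum is zero. This measures how often some check has a lead comparable to $\varepsilon$.

**Theorem 3.** *There is a class $\mathfrak I$ of instances satisfying Assumption 1 with absolute constants, and an absolute $c>0$, with the following properties.*

1. *Every instance has $d=2$, $d'=1$, $\mathcal M=\{1\}$, exponential response times, $\psi=1$, zero-mean $\xi$ and a deterministic context sequence. All share one feature map $h$.*
2. *Take any schedule, any $\varepsilon\in[1/T,1]$ and any $\kappa\in(0,1]$ with $\kappa^2T\varepsilon^3Q(\varepsilon)\le1$. Every policy has $\mathbb E\,\mathrm{Regret}_T\ge c\kappa T\varepsilon$ on some instance in $\mathfrak I$ that satisfies $\sup_\delta|\mathbb P(\xi\ge\delta\mid\zeta)-\mathbb P(\xi\ge\delta)|\le\kappa$.*

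*Proof sketch.* In the hard instances, higher prices bring faster responses. Suppose valuations are raised within a thin band of speed ranks. At low prices those customers answer too late, and at high prices they decline, so the change is visible only on a price interval of length about $\varepsilon$. The contexts expose about $1/\varepsilon$ such bands in turn. Each band starts a new search among about $1/\varepsilon$ prices. □

Let $\mathcal R_T(\lambda)$ be the minimax expected regret under the clock $\lambda$. The worst case is over all instances satisfying Assumption 1, with fixed bounds on the constants and dimensions that are large enough to include $\mathfrak I$. The policy knows $h,G,\mathcal M,\lambda$ and $T$.

**Theorem 4.** *For every regular clock, equation (1) has a unique solution $\varepsilon_\lambda\in(0,1]$. It lies in $[T^{-1/3},T^{-1/4}]$, and*
$$c\,\ell^{-1/2}\,T\varepsilon_\lambda\ \le\ \mathcal R_T(\lambda)\ \le\ C\ell^2\,T\varepsilon_\lambda .$$

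Solving (1) for each clock gives the dependent-shock rows of Table 1.

**Remark 2.** The seller in Bekci (2026) also sees $\lceil\tau_t\rceil$ when the offer resolves in time. This adds nothing when $\mathcal M=\{1\}$. Theorems 2 and 3 therefore give the rate $\tilde\Theta(T^{3/4})$ under that paper's feedback as well.

## 6. Managerial Implications

*Weak dependence can matter.* Without checks, $Q(\varepsilon)=\varepsilon$. For $\kappa\ge T^{-1/2}$, taking $\varepsilon=(\kappa^2T)^{-1/4}$ in Theorem 3 gives worst-case regret at least $c\sqrt\kappa\,T^{3/4}$. The $T^{2/3}$ guarantee is thus lost once speed can shift purchase probabilities by much more than $T^{-1/6}$.

*Placement can replace frequency.* For the fixed grid $S=\{1/m,\dots,(m-1)/m\}$, we have $Q(\varepsilon)\le2m\varepsilon$. For $m\le T$, Theorem 3 then forces regret at least $cT^{3/4}m^{-1/4}$. Evenly spaced logging therefore needs about $T^{1/3}$ checks per offer to match one log-uniform check.

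*Keep the timestamps of purchases.* MIC-UCB uses a check only to learn whether a purchase came before it. A seller who stores the final status of each offer and the exact time of each purchase can simulate any schedule. She then obtains $\tilde O(T^{2/3})$ without assuming separation.

## 7. Conclusion

Separation cannot be dropped from the $T^{2/3}$ guarantee for learning prices and deadlines, but one interim check per offer can replace it. For regular clocks, equation (1) gives the intermediate rates.

Our lower bound uses a nonlinear timing feature and a context sequence chosen together with the shock law. We do not determine the optimal rates for i.i.d. contexts, linear timing features or price-independent response times, although our upper bounds apply to all three. Matching bounds for general deterministic schedules also remain open.

## Appendix

### EC.1. Proofs for the Regret Upper Bounds

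We use three standard results.

- **Self-normalized bound** (Abbasi-Yadkori et al. 2011, Theorem 1). Let $\phi_i$ be predictable, let $n_i\in[-1,1]$ be martingale differences, and let $V_N=I+\sum_{i\le N}\phi_i\phi_i^\top$. With probability at least $1-1/T$, for all $N$, $\|\sum_{i\le N}n_i\phi_i\|^2_{V_N^{-1}}\le\log\det V_N+2\log T$.
- **Freedman's inequality** (Freedman 1975). Consider $n$ martingale differences bounded in absolute value by $b$, with conditional variances at most $\sigma^2$. Their sum exceeds $\sigma\sqrt{2ny}+by$ in absolute value with probability at most $2e^{-y}$.
- **Exp4** (Auer et al. 2002; Bubeck and Cesa-Bianchi 2012, Theorem 4.2). With $K$ actions, $N$ experts and payoffs in $[0,1]$, expected regret against each fixed expert is at most $\sqrt{2TK\log N}$. Payoffs and advice may depend on the past.

**Proof of Lemma 1.** The map $\nu$ decreases from $\hat v$ to $0$, with $1/L\le|\nu'|\le L\bar\mu$. Hence $\nu(\rho)\in W$ implies $\rho\le\bar\rho:=\min\{1,L^2|W|\}$. Note that $\bar\rho\ge\varepsilon$.

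Consecutive leads $\rho<\rho'$ in $S$ satisfy $1=\int_\rho^{\rho'}\lambda\le(\rho'-\rho)\lambda(\rho)$. Apply this to every lead up to $\bar\rho$ except the last, and use monotonicity of $\lambda$ for the last. This gives
$$\sum_{\rho\in S,\ \rho\le\bar\rho}\frac1{\lambda(\rho)}\le\bar\rho+\frac1{\lambda(\bar\rho)}\le L^2|W|\Big(1+\frac1{\varepsilon\lambda(\varepsilon)}\Big),$$
because $\bar\rho\lambda(\bar\rho)\ge\varepsilon\lambda(\varepsilon)$. Thus $\sum_{\rho\in S}\omega_W(\rho)\le1/q$.

For measurable $E\subset W$, the probability of selecting a check with estimated rank in $E$ is
$$q\int\mathbb I\{\nu\in E\}\,\omega_W\lambda=q|E|/|W|,$$
by a change of variables. The selection does not involve the customer's shocks. □

**Lemma EC.1.** *Consider (2) with at most $T$ observations, bounded predictable features, predictable links, and responses $Y_i\in[0,1]$. Suppose the ball has bounded radius and contains $\beta$, and that $g_i'(\phi_i^\top b)\ge c$ throughout the ball. Suppose also that $\|\phi_i\|_{V_{i-1}^{-1}}>\varepsilon$ for every $i$. Let*
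$$e_N=\max_{i\le N}\big|\mathbb E[Y_i\mid\text{past}]-g_i(\phi_i^\top\beta)\big|.$$
*Then there are at most $C\ell/\varepsilon^2$ observations. With probability at least $1-1/T$, for all $N$ and all $\phi$ with $\|\phi\|_{V_N^{-1}}\le\varepsilon$,*
$$|\phi^\top(\hat\beta_N-\beta)|\le C\sqrt\ell\,(\varepsilon+e_N).$$

**Proof.** The count follows from $(1+\varepsilon^2)^N\le\det V_N\le e^{C\ell}$.

Let $\Gamma(b)=\sum_{i\le N}(g_i(\phi_i^\top b)-Y_i)\phi_i$ be the gradient of (2), and let $\Delta=\hat\beta_N-\beta$. Optimality gives $\Delta^\top\Gamma(\hat\beta_N)\le0$. Hence
$$c\big(\|\Delta\|_{V_N}^2-\|\Delta\|^2\big)\le\Delta^\top\big(\Gamma(\hat\beta_N)-\Gamma(\beta)\big)\le\|\Delta\|_{V_N}\|\Gamma(\beta)\|_{V_N^{-1}} .$$
Since $\|\Delta\|\le C$, we get $\|\Delta\|_{V_N}\le C(1+\|\Gamma(\beta)\|_{V_N^{-1}})$.

By the self-normalized bound, the martingale part of $\Gamma(\beta)$ has $V_N^{-1}$-norm at most $C\sqrt\ell$. The matrix $\Phi$ with rows $\phi_i^\top$ satisfies $\Phi V_N^{-1}\Phi^\top\preceq I$, so the bias part has norm at most $e_N\sqrt N\le Ce_N\sqrt\ell/\varepsilon$. Cauchy–Schwarz finishes the proof. □

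**Proof of Lemma 2.** By Lemma EC.1, each regression collects at most $C\ell/\varepsilon^2$ observations. Every Mode 2 round supplies one, and every Mode 1 round supplies one with conditional probability $q$. This gives the expected count.

Because $\zeta_t$ is uniform, the timing responses are unbiased. So with probability at least $1-1/T$, we have $|\hat z-z|\le C\sqrt\ell\,\varepsilon$ for all grid offers in all rounds outside Mode 2.

For a valuation observation, let the past include the context and the fact that a check was selected. It does not include the price, the check time or the shocks. Selection has probability $q$ at every price. Given this past, therefore, the price is uniform on the grid, the selected rank $\nu$ is uniform on $[0,1/L]$, and these are independent of each other and of the shocks.

The response is $\mathbb I\{u\ge p,\ \zeta\le\tilde\nu\}$, where $\tilde\nu=G(\mu(1-\rho),z)$ is the check's true rank and $|\tilde\nu-\nu|\le L|\hat z-z|$. Whenever the timing bound holds in that round, its conditional mean is
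$$\mathbb E\big[\varepsilon\lfloor u/\varepsilon\rfloor(1-L\zeta)_+\big]+O(\sqrt\ell\,\varepsilon)=\frac{\bar u(x_t)}{2L}+O(\sqrt\ell\,\varepsilon).$$
Thus $e_N\le C\sqrt\ell\,\varepsilon$ on the timing event. A second application of Lemma EC.1 gives $|\hat u-\bar u(x_t)|\le C\ell\varepsilon$ in every Mode 0 round. □

**Proof of Lemma 3.** Whether a round is accurate is determined before its shocks and checks are drawn. Condition on the past and the offer in an accurate round. Write $\delta=p-x_t^\top\theta$ and $v=G(\mu,z)$. Then
$$|\delta-k\varepsilon-\theta_0|\le\eta+\varepsilon,\qquad |v-\hat v|\le L\eta.\tag{EC.1}$$

Let $I=I_j(\hat v)$, and suppose first that $I$ does not start at $0$. Given a selected check with true rank $\tilde\nu$, the purchase event in $Z(I)$ is $\{\xi\ge\delta,\ \tilde\nu<\zeta\le v\}$. By Lemma 1, $\tilde\nu$ is within $L\eta$ of a uniform point of $I^-$. Therefore
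$$\mathbb EZ(I)=F(\delta,v)-\bar F_k(I)+O(\eta),\qquad \mathbb EZ(I)^2\le\frac{2|I|+2L\eta}{q}\le\frac{C\ell|I|}q .$$
Both statements also hold when $I$ starts at $0$. In that case $Z(I)=B_t$, $\bar F_k(I)=0$ and $v\le|I|+L\eta$.

The term $F(\delta,v)$ cancels in $Z(I^\uparrow)-Z(I)$. This observation thus has mean $f_k(I)+O(\eta)$, variance at most $C\ell|I|/q$, and absolute value at most $1/q$.

For each cell, center the successive observations at their conditional means, and replace those from inaccurate rounds by zero. Cell membership is fixed before the shocks and checks, so these are martingale differences. Pad each sequence with zeros to length $T$. Apply Freedman's inequality with $y=C\ell$, and take a union bound over at most $6T^2$ cells and $T$ sample sizes. The total failure probability is at most $1/T$.

Intersecting with the event of Lemma 2 proves the bound for nonempty cells. For an empty cell, $|f_k(I)|\le1\le b_k(I)$. □

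**Proof of Theorem 1.** Regret per round is bounded. The exploration rounds and the failure of the event in Lemma 3 therefore cost at most $C\ell/(q\varepsilon^2)$ in expectation.

On that event, (3) and (EC.1) show that every grid offer in a Mode 0 round satisfies
$$-CJ\eta\le\mathrm{UCB}(p,\mu)-r(x_t;p,\mu)\le2\sum_{j=1}^Jb_k(I_j(\hat v))+CJ\eta .$$
Restricting to the grid loses at most $C\varepsilon$. The round's regret is thus at most $CJ\eta$ plus twice the sum of the posted offer's bonuses.

Level $j$ has $K_j\le3\cdot2^j/\varepsilon$ cells, and each Mode 0 round updates the one whose bonus is charged. Summing within cells and applying Cauchy–Schwarz bounds the total bonus at level $j$ by
$$C\ell\left(\sqrt{\frac{2^{-j}K_jT}q}+\frac{K_j\ell}q\right)\le C\ell\sqrt{\frac T{q\varepsilon}}+\frac{C\ell^22^j}{q\varepsilon}.$$
Sum over $j\le J\le C\ell$, and use $\sqrt{T/(q\varepsilon)}\le T\varepsilon+1/(q\varepsilon^2)$ and $TJ\eta\le C\ell^2T\varepsilon$. The theorem follows because $q\ge c\min\{1,\varepsilon\lambda(\varepsilon)\}$. □

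**Proof of Theorem 2.** Take $n=2^J\in[T^{1/4},2T^{1/4})$ and $\varepsilon=1/n$. We first build a small uniform cover of the possible functions $F$.

Divide $[-A^2,1+A^2]\times[0,1]$, which supports $(\xi,\zeta)$, into an $n\times n$ grid. Moving $(\delta,v)$ to an adjacent grid point changes $F$ by at most $C\varepsilon$. Each grid quadrant is a disjoint union of at most $(J+1)^2$ products of dyadic intervals; fix one such decomposition. Round the mass of every such rectangle down to a multiple of $1/n$. Summing the rounded masses gives a function $F'$ with $\|F'-F\|_\infty\le C\ell^2\varepsilon$.

There are $(J+1)^2$ shapes of rectangle. Rectangles of one shape are disjoint, and there are at most $n^2$ of them. Their rounded masses consist of at most $n$ units in total, so they can be chosen in at most $(n^2+1)^n$ ways. Hence $F'$ lies in a fixed family whose size has logarithm at most $Cn\ell^3$.

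Now rotate copies and run Mode 2 as before. It takes at most $C\ell/\varepsilon^2$ rounds. With probability at least $1-1/T$, it ensures $|\hat z-z|\le C\sqrt\ell\,\varepsilon$ for all grid offers in the other rounds. In those rounds, run Exp4 on the grid offers with the rescaled payoff $pB_t-\bar hc_\mu(\hat z)$.

There is one expert for each pair $(\theta',F')$, where $\theta'$ ranges over an $\varepsilon$-net of the ball of radius $A$. That expert recommends a maximizer of $pF'(p-x_t^\top\theta',\hat v)-\bar hc_\mu(\hat z)$.

On the timing event, mean payoffs are within $C\sqrt\ell\,\varepsilon$ of $r$, and one fixed expert is $C\ell^2\varepsilon$-optimal in every Exp4 round. Expected regret is therefore at most
$$C\big(\ell n^2+\ell^2T/n+\sqrt{T\cdot n\cdot n\ell^3}\big)\le C\ell^2T^{3/4}.\qquad\square$$

### EC.2. Proofs for Rate Optimality

**Proof of Theorem 3.** Constants in this proof are absolute. The function $\varepsilon Q(\varepsilon)$ is nondecreasing. After shrinking $\varepsilon$ and $\kappa$ by bounded factors, we may therefore assume that $\kappa\le1/16$ is a power of two and that
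$$\varepsilon=\frac1{1536\,n}\ \text{ for an integer }n\le T,\qquad \kappa^2T\varepsilon^3Q(\varepsilon)\le c_0,$$
where $c_0$ is chosen in Step 5. With $\mathcal M=\{1\}$ the holding cost is constant, so only revenue matters.

*Step 1: the joint laws.* Let $D(p)=\min\{1,(3-4p)_+\}$, the survival function of $\mathrm{Unif}[1/2,3/4]$. The *candidates* are the $6n$ prices $9/16+16\varepsilon k$ for $0\le k<6n$. They lie in $[9/16,\ 5/8-16\varepsilon]$.

Given distinct candidates $\alpha_1,\dots,\alpha_j$ with $j\le n$, and disjoint *bands* $[\beta_i,\beta_i+\varepsilon]\subset[0,1]$, define
$$a_i(p)=\Big(\min\Big\{16p-8,\ 1,\ \frac{\alpha_i+\varepsilon-p}\varepsilon\Big\}\Big)_+,\qquad H_i(p,v)=\kappa\,a_i(p)\min\{\varepsilon,(v-\beta_i)_+\},$$
$$F_j(p,v)=D(p)v+\sum_{i\le j}H_i(p,v).$$

Then $F_j(p,v)=\mathbb P(u\ge p,\zeta\le v)$ for the following law. The rank $\zeta$ is uniform. Given $\zeta$, the valuation has survival function $D+\kappa a_i$ if $\zeta$ is in band $i$, and $D$ otherwise. These are valid survival functions, because $a_i$ vanishes outside $[1/2,5/8]$ and $16\kappa<4$. They all lie between $D$ and $D+\kappa$, which gives the stated bound on dependence.

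The sum $H=\sum_{i\le j}H_i$ satisfies $0\le H\le\kappa/1536$. Almost everywhere, $|\partial_pH|\le\kappa$ because the candidates are distinct, and $0\le\partial_vH\le\kappa$ because the bands are disjoint. In particular, $u$ has a $5$-Lipschitz distribution function.

Put $R_j=pF_j$. On $[1/2,5/8]\times[1/4,4/5]$, we have $pD(p)\in[5/16,1/2]$ and $(pD)'\in[-2,-1]$. Hence, on this rectangle,
$$\tfrac14\le\partial_vR_j\le1,\qquad-2\le\partial_pR_j\le-\tfrac18,\qquad R_j(p,\tfrac14)<\tfrac15,\qquad R_j(p,\tfrac45)\ge\tfrac14.\tag{EC.2}$$

*Step 2: the response curves.* For $j=1,\dots,n$ in turn, put $y_j=1/5+10j\varepsilon\le1/4$, and define $v_j$ on $[1/2,5/8]$ by
$$R_{j-1}(p,v_j(p))=y_j .$$
By (EC.2), $v_j$ exists, takes values in $[1/4,4/5]$, and has difference quotients in $[1/8,8]$. Extend it continuously to $[0,1]$ by constants. The function $pD(p)$ increases below $1/2$ and is nonincreasing above $5/8$, and $H$ vanishes on both ranges. So
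$$R_{j-1}(p,v_j(p))\le y_j\quad\text{for all }p\in[0,1].\tag{EC.3}$$

Give candidate $\alpha$ the band $[v_j(\alpha)-\varepsilon,\ v_j(\alpha)]$. These bands are at least $\varepsilon$ apart, so each earlier band meets at most two of them. Call $\alpha$ *available* if it is unused and its band meets no earlier band. At least $6n-3(j-1)\ge3n$ candidates are available. Choose any one as $\alpha_j$, and set $\beta_j=v_j(\alpha_j)-\varepsilon$. This defines $F_j$.

The instance has law $F_n$ and $n$ phases of $M=\lfloor T/n\rfloor$ periods. Leftover periods repeat the last context. The context in phase $j$ is $(1,\chi)$, where $\chi\in[0,1]$ is an injective label of $(\kappa,n,\alpha_1,\dots,\alpha_{j-1})$. There are countably many labels, and each determines its curve $v_j$. Define
$$h((1,\chi),p,1)=\log\big(-\log(1-v_j(p))\big),\qquad\psi=1,\qquad G(s,z)=1-e^{-se^z}.$$
The response probability in phase $j$ is then $v_j(p)$. With $\theta=(\mathbb Eu,0)$ and $\xi=u-\mathbb Eu$, Assumption 1 holds with $A=2$ and an absolute $L$. These instances form $\mathfrak I$.

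*Step 3: what each phase reveals.* In phase $j$, the revenue and the law of the record at price $p$ depend only on $F_n(p,v)$ for $v\le v_j(p)$. Also, $H_i(p,v)\ne0$ requires $p<\alpha_i+\varepsilon$ and $v>\beta_i$.

Since $R_j(p,v_j(p))\le y_j+\kappa\varepsilon$ and $\partial_vR_j\le1$, we have $v_{j+1}\ge v_j+9\varepsilon$. So for $i>j$ and $p<\alpha_i+\varepsilon$,
$$v_j(p)\le v_j(\alpha_i)+8\varepsilon\le v_i(\alpha_i)-\varepsilon=\beta_i .$$
Later perturbations therefore have no effect in phase $j$.

If $p\le\alpha_j-8\varepsilon$, then $v_j(p)\le\beta_j$. Thus $H_j$ affects phase $j$ only at prices in $\mathcal Z_{\alpha_j}$, where $\mathcal Z_\alpha=(\alpha-8\varepsilon,\ \alpha+\varepsilon)$. These zones are disjoint for distinct candidates.

The price $\alpha_j$ earns $y_j+\alpha_j\kappa\varepsilon$. By (EC.3), every price outside $\mathcal Z_{\alpha_j}$ loses at least $\kappa\varepsilon/2$.

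*Step 4: the information in one record.* Fix $p\in\mathcal Z_{\alpha_j}$ and a realized schedule $S$, and let $v=v_j(p)$. The ranks of the checks cut $[0,v]$ into intervals. The record reveals either that $\zeta>v$, or the interval $E$ containing $\zeta$ together with the purchase decision.

The location of $\zeta$ has the same law under $F_{j-1}$ and $F_j$. Given $E$, both purchase probabilities lie in $[D(p),D(p)+\kappa]\subset[1/2,15/16]$. They differ by at most $\kappa|E\cap\mathcal B|/|E|$, where $\mathcal B$ is band $j$. Since $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, the divergence between the two records is at most
$$18\kappa^2\sum_E|E\cap\mathcal B|^2/|E| .$$

Measure *depth* downward from $v$. Since $v\le\beta_j+9\varepsilon$, the set $\mathcal B\cap[0,v]$ lies at depth at most $\gamma=9\varepsilon$. A check with lead $\rho$ has rank $1-(1-v)^{1-\rho}$. Differentiating in $\rho$ and using $v\in[1/4,4/5]$ shows that its depth lies in $[\rho/5,2\rho]$.

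Let $e_-$ be the largest check depth at most $\gamma$, or $0$ if there is none. Let $e_+$ be the smallest check depth exceeding $\gamma$, or $v$ if there is none. Intervals shallower than $e_-$ contribute at most $e_-$ to the sum. The next interval contributes at most $(\gamma-e_-)^2/(e_+-e_-)\le\gamma^2/e_+$. Deeper intervals contribute nothing. The bounds on depth give
$$e_-+\gamma^2/e_+\le C\varepsilon\Big(\varepsilon+\max_{\rho\in S}\min\{\rho/\varepsilon,\ \varepsilon/\rho\}\Big).$$
Averaging over $S$, one record carries divergence at most $C\kappa^2\varepsilon Q(\varepsilon)$.

*Step 5: choosing the instance.* We apply the averaging argument of Auer et al. (2002) in each phase. Fix a policy, and suppose $\alpha_1,\dots,\alpha_{j-1}$ have been chosen. Let $\mathbb P_\alpha$ be the law of the history through phase $j$ when $\alpha_j=\alpha$. By Step 3, it does not depend on later choices. Let $\mathbb P_0$ be the law under $F_{j-1}$ with the same contexts, and let $N_\alpha$ count the phase-$j$ prices in $\mathcal Z_\alpha$.

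Steps 3 and 4, the chain rule and Pinsker's inequality give
$$\mathbb E_\alpha N_\alpha\le\mathbb E_0N_\alpha+M\sqrt{C\kappa^2\varepsilon Q(\varepsilon)\,\mathbb E_0N_\alpha}.$$
Now $\sum_\alpha N_\alpha\le M$, at least $3n$ candidates are available, and $M/n\le CT\varepsilon^2$. By Jensen's inequality, the average of the right side over available candidates is at most
$$M/3+M\sqrt{C\kappa^2T\varepsilon^3Q(\varepsilon)}\le2M/3,$$
provided $c_0$ is small enough. Choose $\alpha_j$ with $\mathbb E_{\alpha_j}N_{\alpha_j}\le2M/3$.

Doing this for $j=1,\dots,n$ fixes one instance. Its expected regret is at least $n\cdot(M/3)\cdot\kappa\varepsilon/2\ge\kappa T\varepsilon/12$. □

**Proof of Theorem 4.** The left side of (1) is continuous and strictly increasing. It is at most one at $T^{-1/3}$ and at least one at $T^{-1/4}$. This proves the claims about $\varepsilon_\lambda$.

For the upper bound, we may assume $T\ge(2L)^4$. If $\lambda(\varepsilon_\lambda)\le1$, then (1) gives $\varepsilon_\lambda\ge(2T)^{-1/4}$, and Theorem 2 suffices. Otherwise, take a power of two $\varepsilon\in[\varepsilon_\lambda,2\varepsilon_\lambda)$. Then $\min\{1,\varepsilon\lambda(\varepsilon)\}\ge1/(2T\varepsilon_\lambda^3)$, and Theorem 1 suffices.

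For the lower bound, take $\varepsilon=\varepsilon_\lambda$. The two monotonicity conditions on $\lambda$ give
$$\mathbb E\sum_{\rho\in S}\min\Big\{\frac\rho\varepsilon,\frac\varepsilon\rho\Big\}=\int_0^\varepsilon\frac{\rho\lambda(\rho)}\varepsilon\,d\rho+\int_\varepsilon^1\frac{\varepsilon\lambda(\rho)}\rho\,d\rho\le\ell\,\varepsilon\lambda(\varepsilon).$$
Also $Q\le2$. Hence $Q(\varepsilon)\le2\ell\min\{1,\varepsilon+\varepsilon\lambda(\varepsilon)\}=2\ell/(T\varepsilon^3)$. Theorem 3 with $\kappa=(2\ell)^{-1/2}$ completes the proof. □
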